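# A Leave-One-Out Proof of a Corrected Recovery Bound for Distribution-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of the central theorem of Zhou and Müller on recovering transport-valued trajectories by functional principal components. The proof deletes the subject to be recovered from the covariance smoother. It uses one eigengap and no uniform convergence rates. Corrections are needed, since four examples show that the printed theorem is false in its full generality.

We obtain the printed rate for uniform random designs with comparable numbers of observations per subject and bandwidths no smaller than a power of $1/n$. The errors in the observed transports must either be independent across subjects with small conditional mean, or have small conditional mean square. The second case needs an eigenvalue condition, which polynomial and exponential decay satisfy. The rate holds for a two-sided version of the original estimator. It also holds for the original estimator at the true scale, except on trajectories that are never positive but receive a positive estimated sign.

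## 1 Introduction

Functional principal component analysis recovers a random curve from finitely many of its values by pooling a sample of curves. For real-valued data, the underlying local linear covariance smoother was analyzed by Yao, Müller & Wang (2005), Li & Hsing (2010) and Zhang & Wang (2016). A growing number of estimated eigenfunctions is treated by Zhou, Wei & Yao (2022) and, for a sieve estimator with minimax rates, by Yan & Yao (2026). Both assume polynomial eigenvalue decay and regular eigenfunctions.

Zhou & Müller (2023), abbreviated ZM, extend the method to curves of distributions. Using the scalar multiplication of Zhu & Müller (2023), they model a curve of optimal transports as $T_i(t)=U_i(t)\odot T_{i0}$. Their central result, Theorem 2, states that an estimator with $J$ components satisfies

$$
\int d_W\{\hat T_i(t),T_i(t)\}^2dt=O_P\Bigg(\sum_{k\le J}\delta_k^{-2}\Big\{\frac{\log n}{n}\Big(1+\frac1{\bar N^2h^2}\Big)+h^4+\tau^2\Big\}+\frac J{N_i}+\sum_{k>J}\lambda_k\Bigg).\tag{1}
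$$

Here $\lambda_k$ and $\delta_k=\min_{j\ne k}|\lambda_j-\lambda_k|$ are the eigenvalues and eigengaps of $U$. Subject $i$ is observed $N_i$ times, $\bar N$ is the average of the $N_i$, $h$ is the bandwidth, and $\tau$ bounds the error in the observed transports.

ZM approach (1) through a bound on the probability of a wrong sign, a consistency theorem for equivalence classes of transports, and covariance rates based on Zhang & Wang (2016). This description is taken from their main text, as we have not seen their supplementary proofs. We know of no other proof.

The main difficulty is that the scores of subject $i$ evaluate estimated eigenfunctions at times that were used to estimate them. An $L^2$ bound does not control such values. We therefore compare with the smoother computed without subject $i$. For that smoother the score error is an ordinary sampling error. Restoring the subject changes the smoother by at most the *square* of the covariance rate, which is small enough for a crude perturbation bound. The transport geometry enters through a deterministic inequality, so sign error probabilities are never needed.

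Leave-one-out arguments are standard for eigenvectors of random matrices (Abbe et al. 2020, Zhang & Zhou 2022), and Zhou, Yao & Zhang (2023) decouple functional scores by sample splitting. Working with the leading subspace and a single gap goes back to Davis & Kahan (1970); see also Reiß & Wahl (2020). We combine these ideas, without splitting the sample.

Statement (1) cannot be proved exactly as printed, and our result differs from it in the following ways.

- **Scale.** The estimator rescales a transport and then inverts it. These operations do not commute, and the estimator can be inconsistent when the scale exceeds the true one (Example 1).
- **Signs.** It can also be inconsistent for an everywhere negative trajectory (Example 2). Using both of the baseline estimates defined by ZM removes this defect and the previous one.
- **Design.** The average $\bar N$ is not the right quantity in very unbalanced designs (Example 3).
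- **Errors.** A bound on the unconditional mean error does not give the term $\tau^2$ (Example 4).
- **Bandwidth.** Some lower bound on $h$ is needed for the smoother to exist.

In other respects our bound is stronger. It has one eigengap in place of a sum, no logarithm multiplies that gap, and several assumptions are dropped.

Section 2 describes the transport space, and Section 3 the model and estimators. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The results are proved in the Supplement that follows the references.

## 2 The transport space

Let $\mathcal T$ be the set of non-decreasing maps of $[0,1]$ that fix $0$ and $1$, with $d_W(S,T)=\|S-T\|_1$. A rescaled transport need not be monotone. We therefore use this distance for all integrable functions, and define

$$S^{-1}(y)=\mathrm{Leb}\{u\in[0,1]:S(u)\le y\},\qquad y\in[0,1].$$

On $\mathcal T$ this is almost everywhere the usual inverse. Integrating $|1\{S(u)\le y\}-1\{T(u)\le y\}|$ in both orders gives

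$$\|S^{-1}-T^{-1}\|_1\le\|S-T\|_1.\tag{2}$$

For $S,T\in\mathcal T$ equality holds, because the sublevel sets are nested. Likewise $\int T^{-1}=1-\int T$ for $T\in\mathcal T$.

Write $\alpha_\pm=\max(\pm\alpha,0)$. For $|\alpha|\le1$, scalar multiplication is

$$\alpha\odot T=\mathrm{id}+\alpha_+(T-\mathrm{id})+\alpha_-(T^{-1}-\mathrm{id}).$$

The sign and the signed size of a transport are

$$\operatorname{sign}(T)=\operatorname{sign}\int(T-\mathrm{id}),\qquad \ell(T)=\operatorname{sign}(T)\,\|T-\mathrm{id}\|_1 .$$

We read the norm $\|T\|_1$ of ZM as $\|T-\mathrm{id}\|_1$, as their identity $\|\alpha\odot T\|_1=|\alpha|\|T\|_1$ requires.

Fix $T_0\in\mathcal T$ with $a=\int(T_0-\mathrm{id})>0$, and put $r=\|T_0-\mathrm{id}\|_1$, so that $a\le r\le1$. The directions $D^+=(T_0-\mathrm{id})/r$ and $D^-=(T_0^{-1}-\mathrm{id})/r$ have unit $L^1$ norm and integrals $\pm a/r$. For $|w|\le r$, the transport

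$$T=(w/r)\odot T_0=\mathrm{id}+w_+D^++w_-D^-\tag{3}$$

thus has $\ell(T)=w$. Although $\ell$ is discontinuous, it is stable at every such transport.

**Lemma 1.** *For $T$ as in (3) and any $S\in\mathcal T$, the quantities*

$$|\ell(S)-w|\qquad\text{and}\qquad\big\|1\{\operatorname{sign}(S)=\pm1\}(S-\mathrm{id})-w_\pm D^\pm\big\|_1$$

*are at most $3\,d_W(S,T)/a$.*

## 3 Modeling and estimating transport processes

### 3.1 The model

Let $(U_i,T_{i0})$, $i=1,\dots,n$, be independent copies of a pair $(U,T_0)$ whose law does not depend on $n$. Here $U$ is a measurable process on $[0,1]$ with $|U|\le1$. The transport $T_0$ has positive sign and nonrandom size $r=\|T_0-\mathrm{id}\|_1$. The trajectories are

$$T_i(t)=U_i(t)\odot T_{i0}.$$

Define $a_i$ and $D_i^\pm$ from $T_{i0}$ as in Section 2, and put $V_i(t)=rU_i(t)=\ell\{T_i(t)\}$. The kernel $C(s,t)=\mathbb E\{U(s)U(t)\}$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

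Subject $i$ is observed at times $\mathbf t_i=(t_{i1},\dots,t_{iN_i})$, with $N_i\ge2$. The data are estimates $\hat T_{ij}\in\mathcal T$ of $T_{ij}=T_i(t_{ij})$. The numbers $N_i$, $J$, $h\in(0,1]$ and $\tau$ are nonrandom and may depend on $n$.

### 3.2 Estimators

Put $Y_{ij}=\ell(\hat T_{ij})$ and $K_h=h^{-1}K(\cdot/h)$ for a kernel $K$. Let $\hat C(s,t)$ be the intercept $\beta_0$ of the minimizer of

$$\sum_{i=1}^n\frac1{N_i(N_i-1)}\sum_{j\ne l}\{Y_{ij}Y_{il}-\beta_0-\beta_1(t_{ij}-s)-\beta_2(t_{il}-t)\}^2K_h(t_{ij}-s)K_h(t_{il}-t).\tag{4}$$

Let $\hat\phi_1,\dots,\hat\phi_J$ be orthonormal eigenfunctions for the $J$ largest eigenvalues of $\hat C$. Eigenfunctions are defined pointwise by the eigenvalue equation, and those with nonpositive eigenvalue are dropped. Set

$$\hat V_i=\sum_{k\le J}\Big\{\frac1{N_i}\sum_jY_{ij}\hat\phi_k(t_{ij})\Big\}\hat\phi_k .\tag{5}$$

If (4) does not determine a bounded kernel, $\hat V_i$ may be defined arbitrarily. Fix $\kappa\ge r$ and let $\bar V_i$ be $\hat V_i$ truncated to $[-\kappa,\kappa]$. The multiplier of ZM is $\hat V_i/\kappa$, so the truncation keeps it in the domain of $\odot$.

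The two directions are estimated by

$$\hat D_i^\pm=\frac{H_i^\pm}{\|H_i^\pm\|_1},\qquad H_i^\pm=\frac1{N_i}\sum_j1\{\operatorname{sign}(\hat T_{ij})=\pm1\}(\hat T_{ij}-\mathrm{id}),$$

with $0/0=0$. The baseline estimates $\hat T^\pm_{i\kappa}$ of ZM are $\mathrm{id}+\kappa\hat D_i^\pm$. We consider estimators of the form

$$\hat T_i(t)=\mathrm{id}+\bar V_i(t)_+F^++\bar V_i(t)_-F^-.\tag{6}$$

Write $\rho_c(D)=\{(\mathrm{id}+cD)^{-1}-\mathrm{id}\}/c$.

- The *two-sided estimator* takes $(F^+,F^-)=(\hat D_i^+,\hat D_i^-)$. It does not require knowledge of $r$.
- The *one-sided estimator* takes $(\hat D_i^+,\rho_r(\hat D_i^+))$ if $\hat D_i^+\ne0$, and $(\rho_r(\hat D_i^-),\hat D_i^-)$ otherwise.

The estimator printed in ZM is the one-sided estimator with $\rho_\kappa$ in place of $\rho_r$. The two coincide when $\kappa=r$.

## 4 Theoretical results

### 4.1 Assumptions

**Assumption 1.** $\mathbb E(1/a_i)<\infty$.

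**Assumption 2.** The $t_{ij}$ are independent and uniform on $[0,1]$. The times, the $U_i$ and the $T_{i0}$ are mutually independent.

**Assumption 3.** $K$ is a continuous symmetric probability density on $[-1,1]$, extended by zero.

**Assumption 4.** $C$ has bounded second derivatives, and $\gamma=\lambda_J-\lambda_{J+1}>0$.

All four are hypotheses of ZM. We do not need their conditions on the latent process and its link function, or uniformly bounded eigenfunctions.

For the errors, ZM require $\sup_{i,j}\mathbb E\,d_W(\hat T_{ij},T_{ij})=o_P(\tau)$ and specify neither conditioning nor dependence. Example 4 shows that more is needed. We use either of two versions.

**Assumption 5.**

(a) The collections $(U_i,T_{i0},\mathbf t_i,(\hat T_{ij})_j)$ are independent across $i$. With probability tending to one, $\max_{i,j}\mathbb E\{d_W(\hat T_{ij},T_{ij})\mid T_{i0},\mathbf t_i\}\le\tau$.

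(b) With probability tending to one, $\max_{i,j}\mathbb E\{d_W(\hat T_{ij},T_{ij})^2\mid\mathcal F\}\le\tau^2$, where $\mathcal F$ is generated by all the $U_i$, $T_{i0}$ and $\mathbf t_i$.

Both hold with $\tau=m^{-1/2}$ when the $\hat T_{ij}$ are empirical quantile functions of independent samples of size at least $m$. Version (b) allows arbitrary dependence between the errors, such as that caused by an estimated barycenter.

### 4.2 Asymptotics

Fix the subject $i$ to be recovered. Write $\mathcal L_i=\int_0^1d_W\{\hat T_i(t),T_i(t)\}^2dt$ and

$$N_*=\min\Big\{N_i,\Big(\frac1n\sum_{p=1}^nN_p^{-2}\Big)^{-1/2}\Big\},\qquad v=\frac1n\Big(1+\frac1{N_*h}\Big)^2.$$

Then $\min_pN_p\le N_*\le\bar N$. Let $\Omega_i$ be the event that $\int(U_i)_+>0$ or $\hat D_i^+=0$. It fails only when $U_i\le0$ almost everywhere and yet some estimated sign is positive.

**Theorem 1.** *Under Assumptions 1–4 and 5(a), for every fixed $\kappa\ge r$, the two-sided estimator satisfies*

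$$\mathcal L_i=O_P\Big(\frac{v+h^4+\tau^2}{\gamma^2}+v\log\frac2h+\frac J{N_i}+\sum_{k>J}\lambda_k\Big).\tag{7}$$

*For the one-sided estimator, $1_{\Omega_i}\mathcal L_i$ satisfies the same bound.*

The first term is the cost of estimating the leading eigenspace. The second serves only to ensure that (4) is well conditioned. The last two are the sampling error of the scores and the truncation error.

The same argument handles dependent errors.

**Theorem 2.** *Under Assumptions 1–4 and 5(b), the conclusions of Theorem 1 hold provided that $\sum_{k>J}\lambda_k^2/\lambda_J^2=O(J+N_i)$.*

The eigenvalue condition holds if $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, or if $\lambda_k\asymp e^{-ck}$. These are the two cases in the corollaries of ZM.

**Corollary 1.** *In the setting of Theorem 1 or Theorem 2, suppose that $h\ge n^{-b}$ for a fixed $b$ and that $\min(\bar N,1/h)=O(N_*)$. Then (1) holds for the two-sided estimator. On $\Omega_i$ it holds for the one-sided estimator, and in particular for the estimator of ZM with $\kappa=r$.*

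The design condition holds when the $N_p$ are of the same order, and also when $h\min_pN_p$ is bounded away from zero. Some restriction on $h$ is implicit in (1). If every $N_p=1/h=\lceil e^{n^2}\rceil$, the largest gap between observation times is of order $nh$, so (4) has empty windows, although the right side of (1) can tend to zero.

## 5 Counterexamples to the printed statement

The examples concern the printed estimator and share one model. Let $T_0(u)=(u+\sqrt u)/2$, so that $a=r=1/12$, and let

$$U(t)=\zeta_0+\xi\sum_{k\ge1}c_k\zeta_k\cos(\pi kt),\qquad c_k=2^{-4^k}.$$

Here $\zeta_0$ is uniform on $[-1/2,1/2]$, $\xi$ is uniform on $\{0,1\}$, and the other $\zeta_k$ are random signs, all independent. The kernel $C$ is smooth, with cosine eigenfunctions and eigenvalues $\lambda_1=1/12$ and $\lambda_{k+1}=c_k^2/4$. Each $U(t)$ is symmetric with density at most one. With the link $g=\tanh$, Assumptions 1–5 and 6(a) of ZM therefore hold.

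Unless stated otherwise, we take $\kappa=r$, $N_i=n$, $h=n^{-1/4}$, $\tau=n^{-1/3}$ and $\hat T_{ij}=T_{ij}$. We let $J\to\infty$ so slowly that the right side of (1) tends to zero. Every example satisfies $\sup_{i,j}\mathbb E\,d_W(\hat T_{ij},T_{ij})=o(\tau)$.

**Example 1 (scale).** Take $\kappa=2r$. With positive probability $U_i$ takes both signs. On this event, up to probability $o(1)$, $\hat T^+_{i\kappa}(u)=\sqrt u$. Then $\hat T_i(t)-\mathrm{id}$ is a multiple of $\sqrt u-u$ or of $u^2-u$. But

$$T_0^{-1}(u)-u=\tfrac12\big(1+2u-\sqrt{1+8u}\big)$$

lies on neither of these lines, so it has $L^1$ distance at least some $c>0$ from both. Hence $\mathcal L_i\ge c^2\int(U_i)_-^2$, and the estimator is inconsistent.

**Example 2 (signs).** Replace each $T_{ij}$, independently with probability $n^{-1/2}$, by $S(u)=u+u(1-u)/2$, which has $\ell(S)=r$. With positive probability $U_i<0$ everywhere. On this event, up to probability $o(1)$, $\hat T_{i\kappa}^+=S$. Then $\hat T_i(t)-\mathrm{id}$ is a nonnegative multiple of $S-\mathrm{id}$ or of $S^{-1}-\mathrm{id}$.

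The function $T_0^{-1}-\mathrm{id}$ lies on neither ray. It has the wrong sign for the first. For the second, equality of norms would force $S=T_0$. Inconsistency follows as in Example 1.

**Example 3 (design).** Take $N_1=n^5$, $N_i=n$ for $i\ge2$, and $h=n^{-3}$, so that $\bar Nh\ge n$. With probability tending to one, the times of subject 1 alone make (4) nonsingular everywhere. With probability $1/4$, $U_1$ is constant and $U_2$ is not.

Let $A$ be the set of points within $h$ of some $t_{ij}$ with $i\ge2$. It has measure at most $2/n$. For $s\notin A$ only subject 1 enters (4), so $\hat C(s,\cdot)=V_1^2$ on the event above. Every $\hat\phi_k(t)$, and hence $\hat T_2(t)$, is then constant for $t\notin A$. Since $\int\{T_2(t)-\mathrm{id}\}=rU_2(t)$ is not constant, the estimator is inconsistent for subject 2.

**Example 4 (errors).** Take $\tau=n^{-11/48}$, and set $\hat T_{ij}=\mathrm{id}$ whenever $t_{ij}\in[\theta,\theta+3h]$. For $s\in(\theta+h,\theta+2h)$ we have $\hat C(s,\cdot)=0$, so $\hat T_i(s)=\mathrm{id}$. Thus

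$$\mathcal L_i\ge r^2n^{-1/4}\{U_i(\theta)^2+o_P(1)\}.$$

Along $n=c_k^{-24}$ take $J=k+1$. Then $\sum_{l\le J}\delta_l^{-2}\asymp n^{1/6}$ and $\sum_{l>J}\lambda_l\asymp n^{-1/3}$. So (1) would give $\mathcal L_i=O_P(n^{-7/24})$, which is false.

If $\theta=0$, the subjects are independent and only the conditional bound in Assumption 5(a) fails. If $\theta$ is an independent uniform variable on $[0,1/2]$, the conditional bound holds and only independence fails.

## 6 Concluding remarks

The reconstruction of $V_i$ uses only boundedness and the error bound from Lemma 1, so that part of the proof also applies to bounded real-valued functional data. We do not claim that the rate (7) is optimal or that our conditions are the weakest possible. The separate result of ZM on Gaussian prediction from sparse data is not treated here.

## Supplement: Proofs

### S.1 Proof of Lemma 1

Let $d=d_W(S,T)$. If $S$ and $T$ have the same sign, all the quantities are at most $d$. Otherwise

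$$a|w|/r=\Big|\int(T-\mathrm{id})\Big|\le\Big|\int(T-S)\Big|\le d,$$

so $|w|\le d/a$. Each quantity is then at most $\|S-\mathrm{id}\|_1+|w|\le d+2|w|\le3d/a$. ∎

### S.2 Preliminaries

Sections S.2–S.4 use Assumptions 1–4 and 5(a). We write $\|\cdot\|$ for the $L^2$ norm of a function or kernel, and identify kernels with their integral operators. Constants in $\lesssim$ depend only on $K$, $\kappa$ and the law of $(U,T_0)$. Since $r$ is fixed, we rename $r^2C$, $r^2\lambda_k$ and $r^2\gamma$ as $C$, $\lambda_k$ and $\gamma$. Then $C(s,t)=\mathbb E\{V_i(s)V_i(t)\}$ and $\gamma\le\lambda_J\le1/J$.

Label the subject to be recovered as 1, and drop that index from $N$, $t_j$, $Y_j$, $V$ and related quantities. Put

$$\varepsilon^2=v+h^4+\tau^2,\qquad \sigma=N^{-1/2}+\tau,\qquad q_i=1+(N_ih)^{-1}.$$

The definition of $N_*$ and Minkowski's inequality give $q_1^2\le nv$ and $\sum_iq_i^2\le n^2v$.

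By (2), $\|F^\pm\|_1\le1$, so $\mathcal L_1\le(\kappa+1)^2$. The bound (7) can therefore fail only along a subsequence on which its right side tends to zero. Hence we may assume

$$\varepsilon/\gamma\to0,\qquad v\log(2/h)\to0,\qquad N\to\infty.$$

We may also assume that the bound in Assumption 5 holds almost surely. Indeed, replace $\hat T_{ij}$ by $T_{ij}$ wherever its conditional bound fails. This preserves independence, and with probability tending to one it changes nothing.

Let $e_{ij}=3d_W(\hat T_{ij},T_{ij})/a_i$. Lemma 1 and Assumptions 1, 2 and 5 give

$$|Y_{ij}-V_i(t_{ij})|\le e_{ij},\qquad \mathbb E(e_{ij}\mid\mathbf t_i)\lesssim\tau.\tag{S1}$$

The discretization error of subject 1 is the signed measure

$$\mu=\frac1N\sum_jY_j\delta_{t_j}-V(t)\,dt,$$

where $\delta_t$ is the unit mass at $t$. For a bounded kernel $A$, write $A\mu=\int A(\cdot,s)\,\mu(ds)$. If $A$ is nonrandom, then

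$$\mathbb E\|A\mu\|\lesssim\sigma\|A\|.\tag{S2}$$

To see this, first put $V(t_j)$ in place of $Y_j$. Given $V$, the result is a centered average of $N$ independent terms, with mean squared norm at most $\|A\|^2/N$. The replacement costs at most $N^{-1}\sum_je_{1j}\|A(\cdot,t_j)\|$, whose mean is $\lesssim\tau\|A\|$ by (S1).

### S.3 Two auxiliary results

Let $B$ be the smoother (4) computed from subjects $2,\dots,n$.

**Lemma S.1.** *With probability tending to one, $\hat C$ and $B$ are uniquely defined, bounded and symmetric. Moreover,*

$$\|B-C\|=O_P(\varepsilon),\qquad \|\hat C-B\|+\|(\hat C-B)\mu\|=O_P(v).$$

*Proof.* Fix $x=(s,t)$. For a pair $j\ne l$ of subject $i$, let

$$k=K_h(t_{ij}-s)K_h(t_{il}-t),\qquad z=\big(1,(t_{ij}-s)/h,(t_{il}-t)/h\big)^\top.$$

Let $W_i$, $S_i$ and $R_i$ be the averages over these pairs of $k$, $kzz^\top$ and $kzY_{ij}Y_{il}$. The entries of $S_i$ and $R_i$ are at most $W_i$ in absolute value, and $\mathbb EW_i\le1$. The values $\hat C(x)$ and $B(x)$ are the first coordinates of

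$$\hat\beta=\Big(\sum_{i\ge1}S_i\Big)^{-1}\sum_{i\ge1}R_i,\qquad \tilde\beta=\Big(\sum_{i\ge2}S_i\Big)^{-1}\sum_{i\ge2}R_i .$$

For a square $Q$ of side at most $2h$, let $M_i(Q)$ be the fraction of the pairs $(t_{ij},t_{il})$ that lie in $Q$. For $b=0,1,2$, there are $O(N_i^{4-b})$ choices of two index pairs with $b$ indices in common, and both fall in $Q$ with probability at most $(2h)^{4-b}$. Therefore

$$\mathbb EM_i(Q)^2\lesssim h^4q_i^2,\qquad\text{and so}\qquad \mathbb EW_i^2\lesssim q_i^2.\tag{S3}$$

*The design matrix.* The kernel $K$ is bounded away from zero on a subinterval of $[0,1]$, of length $\eta>0$ say, and on its mirror image. Divide $[0,1]^2$ into $L^2$ equal square cells, with $L=\lceil4/(\eta h)\rceil$. Let $\mathcal E$ be the event that $\sum_{i\ge2}L^2M_i(Q)\ge(n-1)/2$ for every cell $Q$.

The variables $X_i=L^2M_i(Q)$ are independent and nonnegative with mean one. Thus $\mathbb Ee^{-uX_i}\le\exp(-u+u^2\mathbb EX_i^2/2)$ for $u\ge0$, as in Maurer (2003). Markov's inequality, a union bound and (S3) give

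$$\mathbb P(\mathcal E^c)\le L^2\exp\Big\{-\frac{(n-1)^2}{8\sum_{i\ge2}\mathbb EX_i^2}\Big\}\le L^2e^{-c/v}\to0.$$

For $h\le1/2$ and every $x\in[0,1]^2$, there is a $3\times3$ block of cells on which $k\gtrsim h^{-2}$. Use coordinates $(y_1,y_2)$ centered at this block, with the cell side as unit. Given $\theta\in\mathbb R^3$, write $\theta^\top z=b_0+b_1y_1+b_2y_2$. Since $Lh\asymp1$ and the block lies within $O(h)$ of $x$, we have $|\theta|\lesssim|b_0|+|b_1|+|b_2|$.

On one of the four corner cells the three terms have a common sign. There $|y_1|,|y_2|\ge1/2$, so $|\theta^\top z|\gtrsim|\theta|$. Keeping only the pairs in that cell yields

$$\theta^\top\Big(\sum_{i\ge2}S_i\Big)\theta\gtrsim n|\theta|^2\qquad\text{on }\mathcal E,\text{ for all }x\text{ and }\theta.\tag{S4}$$

Adding $S_1$ preserves this bound. Both smoothers are thus unique and bounded on $\mathcal E$, and they are symmetric because (4) is.

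*The error of $B$.* Let $\beta=(C,h\partial_sC,h\partial_tC)^\top(x)$. By (S1) and Taylor's formula, whenever $k\ne0$,

$$\mathbb E(Y_{ij}Y_{il}\mid\mathbf t_i)=C(t_{ij},t_{il})+O(\tau)=z^\top\beta+O(h^2+\tau).$$

The vectors $R_i-S_i\beta$ are therefore independent with means $O(h^2+\tau)$. Their second moments are $O(q_i^2)$ by (S3). On $\mathcal E$, (S4) gives $|\tilde\beta-\beta|\lesssim|n^{-1}\sum_{i\ge2}(R_i-S_i\beta)|$, so

$$\sup_x\mathbb E\big(1_{\mathcal E}|\tilde\beta-\beta|^2\big)\lesssim\varepsilon^2.\tag{S5}$$

Integrating over $x$ gives $\|B-C\|=O_P(\varepsilon)$.

*Restoring subject 1.* We have

$$\hat\beta-\tilde\beta=\Big(\sum_{i\ge1}S_i\Big)^{-1}(R_1-S_1\tilde\beta).$$

On $\mathcal E$ this has norm $\lesssim n^{-1}(1+|\tilde\beta|)W_1$. Also $W_1\le2p(s)p(t)$, where $p=N^{-1}\sum_jK_h(t_j-\cdot)$. Since $\mathcal E$ and $\tilde\beta$ are independent of subject 1, (S5) implies

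$$\mathbb E\{1_{\mathcal E}(\hat C-B)^2(s,t)\mid\mathbf t_1\}\lesssim n^{-2}p(s)^2p(t)^2.\tag{S6}$$

The measure $\omega=N^{-1}\sum_j\delta_{t_j}+dt$ satisfies $|\mu|\le\omega$, so $\|(\hat C-B)\mu\|\le\int\|(\hat C-B)(\cdot,s)\|\,\omega(ds)$. Integrating (S6) gives

$$\mathbb E\big[1_{\mathcal E}\{\|\hat C-B\|+\|(\hat C-B)\mu\|\}\,\big|\,\mathbf t_1\big]\lesssim\frac1n\Big(\|p\|^2+\|p\|\int p\,d\omega\Big).$$

Separating the diagonal terms of the double sums shows that

$$\mathbb E\|p\|^2\le1+\frac{\int K^2}{Nh}\lesssim q_1,\qquad \mathbb E\int p\,d\omega\le2+\frac{K(0)}{Nh}\lesssim q_1 .$$

Both norms are therefore $O_P(q_1^{3/2}/n)=O_P(v)$. ∎

The second result is deterministic. For a bounded symmetric kernel $A$, let $P_A$ be the kernel of the projection onto its $J$ leading eigenfunctions. We use Weyl's inequality: the $k$th largest positive eigenvalue of a compact self-adjoint operator, taken as zero if there is none, is 1-Lipschitz in operator norm. Thus if $\|A-C\|\le\gamma/4$, then $J$ eigenvalues of $A$ are at least $\lambda_J-\gamma/4$, and the others lie in $[-\gamma/4,\lambda_{J+1}+\gamma/4]$.

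**Lemma S.2.** *Let $A$ and $B$ be bounded symmetric kernels with $\|A-C\|,\|B-C\|\le\gamma/4$. Then $\|P_A-P_B\|\le2\|A-B\|/\gamma$, and for every finite signed measure $\mu$,*

$$\|P_A\mu\|\le2\|P_B\mu\|+\frac2{\lambda_J}\|(A-B)\mu\|+\frac{4\|A-B\|}{\lambda_J\gamma}\,\|(I-P_B)B\mu\|.\tag{S7}$$

*Proof.* The first claim is the Davis–Kahan inequality, and we recall its proof. Take complete orthonormal eigensystems $(\alpha_k,f_k)$ of $A$ and $(\alpha'_l,g_l)$ of $B$, with the $J$ leading pairs listed first. Then

$$\langle f_k,(A-B)g_l\rangle=(\alpha_k-\alpha'_l)\langle f_k,g_l\rangle,\qquad \langle f_k,(P_A-P_B)g_l\rangle=(1_{k\le J}-1_{l\le J})\langle f_k,g_l\rangle .$$

Whenever the indicators differ, $|\alpha_k-\alpha'_l|\ge\gamma/2$. Summing squares proves the claim.

For (S7), let $G=\sum_{k\le J}\alpha_k^{-1}f_k\otimes f_k$. It has operator norm at most $2/\lambda_J$ and satisfies $G=GP_A$. The pointwise eigenvalue equations give $P_A\mu=GA\mu$ and $P_BB\mu=BP_B\mu$. Hence

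$$P_A\mu=GB\,P_B\mu+G(A-B)\mu+G(P_A-P_B)(I-P_B)B\mu .$$

Finally, $GB=P_A-G(A-B)$ has operator norm at most $1+\gamma/\lambda_J\le2$. ∎

### S.4 Proof of Theorem 1

*The scalar trajectory.* By Lemma S.1 and $\varepsilon/\gamma\to0$, both $\hat C$ and $B$ lie within $\gamma/4$ of $C$ with probability tending to one. On that event, (5) reads

$$\hat V-V=P_{\hat C}\mu+(P_{\hat C}-P_C)V-(I-P_C)V.$$

The last term has mean squared norm $\sum_{k>J}\lambda_k$. The middle term has norm $O_P(\varepsilon/\gamma)$ by Lemma S.2.

For the first term, $B$ is independent of $\mu$, so (S2) applies conditionally on $B$. It gives $\|P_B\mu\|=O_P(\sigma\sqrt J)$ and $\|(I-P_B)B\mu\|\le\|B\mu\|=O_P(1)$. Then (S7) and Lemma S.1 yield

$$\|P_{\hat C}\mu\|=O_P\big(\sigma\sqrt J+v/\gamma^2\big).$$

Here $v/\gamma^2\le(\varepsilon/\gamma)^2=o(\varepsilon/\gamma)$ and $J\tau^2\le\varepsilon^2/\gamma^2$. Therefore

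$$\|\hat V-V\|^2=O_P\Big(\frac{\varepsilon^2}{\gamma^2}+\frac JN+\sum_{k>J}\lambda_k\Big).\tag{S8}$$

*The directions.* Let $\pi_\pm=N^{-1}\sum_jV(t_j)_\pm$. Since $\|D^\pm\|_1=1$,

$$\|\pi_\pm\hat D^\pm-H^\pm\|_1\le\big|\pi_\pm-\|H^\pm\|_1\big|\le\|H^\pm-\pi_\pm D^\pm\|_1 .$$

By the triangle inequality, Lemma 1 and (S1),

$$\pi_\pm\|\hat D^\pm-D^\pm\|_1\le2\|H^\pm-\pi_\pm D^\pm\|_1\le\frac2N\sum_je_{1j}=O_P(\tau).$$

Now $\pi_\pm-\int V_\pm=O_P(N^{-1/2})$, and the law of $V$ is fixed. So $1/\pi_\pm=O_P(1)$ on $\{\int V_\pm>0\}$, and

$$\|\hat D^\pm-D^\pm\|_1=O_P(\tau)\qquad\text{on }\Big\{\int V_\pm>0\Big\}.\tag{S9}$$

*Conclusion.* Truncation does not increase $|\hat V-V|$, because $|V|\le r\le\kappa$. Comparing (3) with (6) gives

$$d_W\{\hat T_1(t),T_1(t)\}\le|\hat V(t)-V(t)|+V(t)_+\|F^+-D^+\|_1+V(t)_-\|F^--D^-\|_1 .$$

For the two-sided estimator, each of the last two terms either vanishes for almost every $t$ or is $O_P(\tau)$ by (S9). Squaring, integrating and using (S8) proves (7).

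For the one-sided estimator, split $\Omega_1$ into two parts. On $\{\int V_+>0\}$, (S9) and $\tau\to0$ show that $\hat D^+\ne0$ except with probability $o(1)$. Then $F^+=\hat D^+$, and (2) gives $\|F^--D^-\|_1\le\|\hat D^+-D^+\|_1=O_P(\tau)$. On the rest of $\Omega_1$, we have $V_+=0$ almost everywhere and $F^-=\hat D^-$, so the two-sided argument applies. ∎

### S.5 Proof of Theorem 2

The reductions of Section S.2 and the bound (S1) remain valid under Assumption 5(b). Let $\mathcal G$ be generated by $(U_i,T_{i0},\mathbf t_i)_{i\ge2}$. Conditioning first on $\mathcal F$ gives $\mathbb E(e_{1j}\mid\mathbf t_1,\mathcal G)\lesssim\tau$. So (S2) holds conditionally on $\mathcal G$ for $\mathcal G$-measurable kernels.

Now let $C^\circ$ and $B$ be the smoothers of the exact values $V_i(t_{ij})$, with and without subject 1. Lemma S.1 applies to this pair, since its proof uses $\mu$ only through $|\mu|\le\omega$.

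Given $\mathcal F$, the error $Y_{ij}-V_i(t_{ij})$ has root mean square $\lesssim b_i=\min(1,\tau/a_i)$. By (S4) and Minkowski's inequality, $1_{\mathcal E}(\hat C-C^\circ)(s,t)$ has conditional root mean square $\lesssim n^{-1}\sum_ib_iW_i$. The variables $b_iW_i$ are independent, with means $O(\tau)$ and second moments $O(q_i^2)$. Separating $i=1$ gives

$$\mathbb E\{1_{\mathcal E}(\hat C-C^\circ)^2(s,t)\mid\mathbf t_1\}\lesssim\tau^2+v+n^{-2}p(s)^2p(t)^2 .$$

Integrating as after (S6), and adding the bounds for $C^\circ-B$, we obtain

$$\|\hat C-B\|+\|(\hat C-B)\mu\|=O_P(\varepsilon).$$

The first two terms of (S7) are thus $O_P(\sigma\sqrt J+\varepsilon/\gamma)$.

For the third term we use the Eckart–Young theorem: keeping the $J$ eigenvalues of largest absolute value gives a best rank-$J$ approximation in $\|\cdot\|$. When $\|B-C\|\le\gamma/4$, this approximation of $B$ is $P_BB$. The eigenvalue condition and $J/N\to0$ then give

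$$\|(I-P_B)B\|\le\|B-P_CC\|\le\frac\gamma4+\Big(\sum_{k>J}\lambda_k^2\Big)^{1/2}=O(\lambda_J\sqrt N).$$

Also $\|(I-P_B)B\|\le\|B\|\le2$. Applying these two bounds to the two parts of $\sigma$ in (S2) gives $\|(I-P_B)B\mu\|=O_P(\lambda_J+\tau)=O_P(\lambda_J)$. The third term of (S7) is therefore $O_P(\varepsilon/\gamma)$. This proves (S8), and the rest of Section S.4 is unchanged. ∎

### S.6 Proof of Corollary 1

The hypotheses give $v=O[n^{-1}\{1+(\bar Nh)^{-2}\}]$ and $\log(2/h)=O(\log n)$. Since $\delta_J\le\gamma\le1$, both $\gamma^{-2}$ and $1$ are at most $\sum_{k\le J}\delta_k^{-2}$. Hence (7) implies (1). ∎
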